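# LOGARITHMIC BARRIERS FOR THE PENALTY APPROACH TO OPTIMAL CONTROL OF A HYBRID HEAT EQUATION WITH A REMOTE SENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the penalized time transformation of Hante and Kuchler can converge. The system is a one-dimensional heat equation with two symmetric control regions, switched by a sensor at positive distance from both. Let $\Gamma$ be the effective penalty parameter, and let the regularization parameters be sufficiently small. Under a mild condition on the initial state, the optimal values converge without any coupling of grid and penalty. They fall short of the true value by at most $C_a(\log\Gamma)^{-a}$ for every $a<1$. The exponent 1 cannot be exceeded: a smooth instance starting on the switching threshold has an error of exact order $1/\log\Gamma$ on every grid. A second instance starts off the threshold and has a unique solution, whose transversal switches accumulate at one time. Its error has exact order $(\log\Gamma)^{-5}$ on fine grids. This solution admits no distribution as a Lagrange multiplier, not even an abnormal one.

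## 1. Introduction

Thermostats and safety circuits select a heater according to a measured temperature, which is often taken at some distance from the heaters. Optimizing such a process is a control problem with implicit switching.

For linear parabolic equations with a bounded linear sensor, Hante and Kuchler [6] remove the switching rule by a time transformation, regularize the state equation and penalize the remaining constraints. A related method based on relaxation is given in [7]. In an experiment whose sensor integrates over the whole domain, they observe linear convergence of the penalty homotopy. They leave the convergence analysis open and suggest the method as a route to a hybrid maximum principle.

For convex state constrained problems with a Slater point, the Moreau–Yosida error decays like a power of the penalty parameter, cf. Hintermüller, Schiela and Wollner [9]. Logarithmic rates are familiar from severely ill-posed linear equations, cf. Hohage [10], and Bárcena-Petisco and Zuazua [1] give exponential upper bounds on the cost of tracking a remote output of the heat equation. These works involve no switching rule. Optimality conditions with finitely many switches are available for ordinary differential equations [5] and for explicitly switched parabolic equations [3]. Caponigro et al. [2] regularize Zeno solutions in finite dimensions. We know of no earlier upper or lower bound on the convergence rate of the method in [6].

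We keep the control regions of the experiment in [6], up to scaling, and place the sensor between them. With $\Gamma$ the effective penalty parameter, and for sufficiently small regularization, we obtain three results.

- Under a condition that covers all initial states off the threshold, penalization lowers the optimal value by at most $C_a(\log\Gamma)^{-a}$ for every $a<1$, uniformly in the grid (Theorem 1).
- A smooth instance satisfying this condition has an error of exact order $1/\log\Gamma$ on every grid (Theorem 2). The worst-case exponent is therefore 1.
- An instance starting off the threshold has an error of exact order $(\log\Gamma)^{-5}$ on fine grids. Its unique solution satisfies no multiplier rule with a distribution-valued multiplier (Theorem 3).

The results concern global minima. In [6], contacts with the threshold are assumed to be transversal and switches finite in number. Our first optimal trajectory has no switch but touches the threshold tangentially at $t=0$. The second is transversal at every contact except one Zeno point. The examples thus limit what can be proved once these assumptions are relaxed at a single time.

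We borrow the power series construction of controls from Laroche, Martin and Rouchon [11]. Matching averages on cells is the usual device in rounding, cf. [8]. The holomorphic extension of reachable states to a region with right-angled corners is taken from Martin, Rosier and Rouchon [13], see also [4].

Section 2 states the problem and its penalized version, and Section 3 reformulates both. Section 4 proves convergence. Section 5 contains the lower bounds, and Section 6 lists open questions.

## 2. Problem formulation

Let $\Omega=(-6,6)$, $\Omega_1=(-4,-2)$, $\Omega_2=(2,4)$, $Q=\Omega\times(0,T)$ and $Sy=\int_{-1}^1y\,dx$. The data are $T,\nu>0$, $\delta\in\mathbb R$, $y_0\in H_0^1(\Omega)$ and $y_{dis}\in H^1(0,T;L^2(\Omega))$. We consider

$$
\begin{aligned}
&\min_{u,y}\ J=\tfrac12\|y-y_{dis}\|_{L^2(Q)}^2+\tfrac\nu2\|u\|_{L^2(Q)}^2\\
&\text{s.t.}\quad y_t-y_{xx}=\chi_{\Omega_{d(t)}}u,\qquad y(\pm6,t)=0,\qquad y(0)=y_0,\\
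&\qquad\ \ d(t)=1\ \text{ if }Sy(t)\le\delta,\qquad d(t)=2\ \text{ if }Sy(t)>\delta .
\end{aligned}\tag{1}
$$

The number of switches is not restricted. We write $V$ for the infimum and encode the mode by $m=2d-3\in\{-1,1\}$.

Divide $[0,T]$ into $N$ equal major intervals, and each of these into three equal minor intervals $I_i$ with labels $v_i=-1,1,-1$. A time control $z$ has a value $z_i\ge0$ on $I_i$, and these values sum to 3 on each major interval. Set $t_z(\tau)=\int_0^\tau z$ and $\varphi_{FB}(a,b)=\sqrt{a^2+b^2}-a-b$. The penalized problem [6, (48)] minimizes

$$
\begin{aligned}
\tilde J={}&\frac12\int_0^T(z+\varepsilon)\Big(\|\tilde y(\tau)-y_{dis}(t_z(\tau))\|_{L^2(\Omega)}^2+\nu\|\tilde u(\tau)\|_{L^2(\Omega)}^2\Big)d\tau\\
&+\frac12\sum_{i=1}^{3N}\Big(\gamma_ss_i^2+\gamma_{EC}\,\varphi_{FB}(z_i,s_i)^2+\gamma_{MY}\int_{I_i}\big((v_i(\delta-S\tilde y)-s_i)^+\big)^2d\tau\Big)
\end{aligned}\tag{2}
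$$

over $z$, $\tilde u\in L^2(Q)$ and $s_i\ge0$. Here

$$\tilde y_\tau-(z_i+\varepsilon)\tilde y_{xx}=(z_i+\varepsilon)\chi_{v_i\Omega_2}\tilde u\quad\text{on }\Omega\times I_i,$$

with the initial and boundary values of (1). Slack variables belonging to infinite bounds can be set to zero and are omitted. We write $\tilde V$ for the infimum of (2) and put

$$\Gamma=\min\{\gamma_{MY},N\gamma_{EC}\},\qquad \beta=\sqrt\varepsilon+N\gamma_s.\tag{3}$$

Throughout, $0<\varepsilon\le1$, $\gamma_s\ge0$ and $\Gamma\ge2$. Positive constants $c,C$ may depend on the data, but never on the parameters of (2). The symbol $\asymp$ denotes two-sided bounds with such constants. Unmarked norms are $L^2$ norms.

## 3. Reformulations

### 3.1. Separation of the sensor signal from the mode

Let $A=-\partial_x^2$ with Dirichlet conditions. Its heat kernel lies between $0$ and the Gaussian kernel $G(x-x',t)$. By the method of images and positivity, it is at least $cG(x-x',t)$ for $|x|,|x'|\le4$ and $t\le2$. We use maximal regularity in

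$$\mathcal Y=H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2\cap H^1_0(\Omega))\subset C([0,T];H_0^1(\Omega)).$$

It suffices to consider controls supported in the active region. These have the form $u(x,t)=U(m(t)x,t)$ with $U\in\mathcal U=L^2(\Omega_2\times(0,T))$, extended by zero. A *pair* $(U,m)$ consists of such a $U$ and any measurable $m$ with values $\pm1$. Its cost is $J(U,m)$. By symmetry, the signal $\sigma=Sy-\delta$ does not depend on $m$:

$$\sigma=\sigma_0+\mathcal KU,\qquad\sigma_0(t)=Se^{-tA}y_0-\delta,\qquad \mathcal KU(t)=\int_0^t\big(e^{-(t-s)A}\chi_{(-1,1)},U(s)\big)\,ds.\tag{4}$$

Here $(\cdot,\cdot)$ is the inner product of $L^2(\Omega_2)$. That of $\mathcal U$ is written $\langle\cdot,\cdot\rangle$.

**Definition 1.** A pair is *admissible* if it obeys the switching rule in (1). It is *$\kappa$-admissible* if $m\sigma\ge-\kappa$ almost everywhere.

For $q\in\mathcal Y$ with even and odd parts $q^e,q^o$ in $x$, let $q_m=(q^e+mq^o)|_{\Omega_2}$. The *adjoint state* of a pair with state $y$ is the solution $q\in\mathcal Y$ of $\nu(-q_t-q_{xx})=y_{dis}-y$, $q(T)=0$. For any second pair, expansion of the squares and integration by parts give

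$$
\begin{aligned}
J(U',m')-J(U,m)={}&\tfrac12\|y'-y\|^2+\tfrac\nu2\big(\|U'-q_{m'}\|^2-\|U-q_m\|^2\big)\\
&-\tfrac\nu2\big(\|q_{m'}\|^2-\|q_m\|^2\big).
\end{aligned}\tag{5}
$$

We call $\phi$ a *Gevrey function* if $\|\phi^{(j)}\|_\infty\le C^{j+1}(j!)^{3/2}$ for all $j$. For such functions the norm

$$[\phi]=\sum_{j\ge0}10^j\|\phi^{(j)}\|_\infty/(j!)^2$$

is finite. By the Leibniz rule, $[\phi\psi]\le[\phi][\psi]$.

**Lemma 1.**

i) *If $U$ vanishes before time $t-\lambda$, then $|\mathcal KU(t)|\le Ce^{-1/(5\lambda)}\|U\|$.*

ii) *For all $j\ge0$, $\|(\mathcal KU)^{(j)}\|_\infty\le C^{j+1}(j!)^2\|U\|$.*

iii) *Let $\phi\in C_c^\infty(\mathbb R)$ and $[\phi]<\infty$. There are $w_0\in C_c^\infty(\Omega)$ and a smooth $X\in\mathcal U$, supported in $5/2\le x\le3$, such that $\|X\|\le C[\phi]$ and $Se^{-tA}w_0+\mathcal KX=\phi$ on $[0,T]$. If $\phi$ vanishes for $t\le0$, then $w_0=0$.*

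*Proof.* The Gaussian bound gives i). With $\rho=\sqrt{i\xi}$, the Fourier transform in time of the kernel in (4) is

$$g(x,\xi)=\frac{\sinh\rho\,\sinh(\rho(6-x))}{\rho^2\cosh 6\rho},\qquad |g(x,\xi)|\asymp\frac{e^{-(x-1)\sqrt{|\xi|/2}}}{1+|\xi|}\quad\text{on }\Omega_2\times\mathbb R.\tag{6}$$

Fourier inversion and the Cauchy–Schwarz inequality give ii).

For iii), note that $\sqrt s/\sinh\sqrt s=\prod_{k\ge1}(1+s/(k\pi)^2)^{-1}$ is the Laplace transform of a probability measure on $[0,\infty)$, namely a convolution of exponential distributions. Let $f$ be the convolution of this measure with $\phi$. Then $\|f^{(j)}\|_\infty\le\|\phi^{(j)}\|_\infty$, and taking Fourier transforms shows $\sum_jf^{(j)}/(2j+1)!=\phi$.

Choose an even smooth cutoff $\zeta$, supported in $[-3,3]$ and equal to 1 on $[-5/2,5/2]$. Put

$$w(x,t)=\frac{\zeta(x)}2\sum_{j\ge0}f^{(j)}(t)\frac{x^{2j}}{(2j)!}.$$

The series solves the heat equation for $|x|<\sqrt{10}$, and $Sw=\phi$. Hence $w_0=w(0)$ and $X=2(w_t-w_{xx})|_{\Omega_2}$ have the required properties. ∎

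### 3.2. Back transformation of the penalized problem

In the variable $t=t_z(\tau)+\varepsilon\tau$, the state equation of (2) is the heat equation on $[0,(1+\varepsilon)T]$. The major intervals become $N$ equal *cells*. The minor interval $I_i$ becomes a *piece* of length $(z_i+\varepsilon)T/(3N)$. A feasible point of (2) thus *generates* the pair

$$m(t)=v_i,\qquad U(x,t)=\tilde u(v_ix,\tau)\qquad(\tau\in I_i,\ x\in\Omega_2,\ t\le T).$$

**Lemma 2.**

i) *Let a feasible point with $\tilde J\le V+1$ generate $(U,m)$, with state $y$. There is a $\Gamma^{-1/4}$-admissible pair $(U,m^\sharp)$, with state $y^\sharp$, for which $\|y^\sharp-y\|$ and $J(U,m^\sharp)-\tilde J$ are at most $C(\sqrt\varepsilon+\Gamma^{-1/8})$.*

ii) *Let $J(U,m)\le V+1$ and $0\le\kappa\le1$. Suppose that $m$ extends to $[0,(1+\varepsilon)T]$ with at most one jump inside each cell and with $m\sigma\ge-\kappa$. Then $\tilde V\le J(U,m)+C(\beta+\Gamma\kappa^2)$.*

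*Proof.* In both cases $\|U\|\le C$. Since $y_{dis}\in C^{1/2}([0,T];L^2(\Omega))$, the shift $\varepsilon\tau$ changes the tracking term by at most $C\sqrt\varepsilon$. Changing $m$ on a set $B$ changes the state and the cost by at most $C|B|^{1/2}$. We also use

$$\tfrac12\min\{a,b\}\le|\varphi_{FB}(a,b)|\le\min\{a,b\}\qquad(a,b\ge0).$$

For i), let $\kappa=\Gamma^{-1/4}$ and reverse $m$ on $B=\{m\sigma<-\kappa\}$. By the Moreau–Yosida term, pieces with $s_i\le\kappa/2$ contribute at most $C/(\kappa^2\gamma_{MY})$ to $|B|$. On the other pieces $|\varphi_{FB}(z_i,s_i)|\ge\kappa z_i/12$. By Cauchy–Schwarz, their total length is at most $\varepsilon T+C/(\kappa\sqrt{N\gamma_{EC}})$. Hence $|B|\le C(\varepsilon+\Gamma^{-1/4})$.

For ii), consider one cell. If $m$ is constant there, set $z_i=3$ for one piece with that label. Otherwise use the two adjacent pieces whose labels match the jump, set $z_i=0$ for the third, and place the common endpoint of the two as close to the jump as possible. Every piece with $z_i>0$ then has label $m$ throughout. The other pieces have total length at most $\varepsilon T$, and the choice $s_i=\max|\sigma|$ makes both of their penalty terms vanish.

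On pieces with $z_i>0$, take $s_i=0$ if $\Gamma=\gamma_{MY}$, and $s_i=\kappa$ otherwise. With the control given by $U$, the sum in (2) is at most $C(N\gamma_s+\Gamma\kappa^2)$. The time after $T$ contributes at most $C\varepsilon$ to the tracking term. ∎

## 4. Convergence of the penalty approach

**Assumption 1.** For all sufficiently small $t>0$, $|\sigma_0(t)|\ge e^{-1/(6t)}$.

This holds whenever $Sy_0\ne\delta$. By Lemma 1 i), it ensures that the control cannot influence the initial mode.

**Lemma 3.** *Under Assumption 1, for every $a\in[0,1)$ there is $C_a$ such that, for all $L>0$,*

$$J(U,m)\ge V-C_aL^{-a}\quad\text{for every }e^{-L}\text{-admissible pair.}\tag{7}$$

*Proof.* The claim holds for $a=0$ because $J\ge0$. We assume it for some $a<1$ and prove it for $(1+a)/2-2\eta$, where $\eta\in(0,1/4)$ is arbitrary. Iteration then gives the lemma. The known rate will provide time regularity of the control, and this regularity makes it cheaper to restore admissibility. Constants may depend on $a$ and $\eta$. We may suppose that $L$ is large and that the given pair $(U_0,m)$ has cost at most $V$.

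*Step 1: A regularized control.* Controls of cost at most $V+1$ are uniformly bounded. Fix $t_0\in(0,T)$ such that all of them satisfy $|\mathcal KU|\le|\sigma_0|/2$ on $(0,t_0]$, and such that the bound in Assumption 1 holds there. Write $K$ for $\mathcal K$ as a map into $L^2(t_0,T)$. For two such controls,

$$(U,m)\ \kappa\text{-admissible}\ \Longrightarrow\ (U',m)\ \big(3\kappa+C\|K(U'-U)\|^{1/2}\big)\text{-admissible}.\tag{8}$$

Indeed, the ratio of the two signals lies in $[1/3,3]$ on $(0,t_0]$. On $[t_0,T]$ we use $\|f\|_\infty^2\le C\|f\|\|f\|_{H^1}$ and Lemma 1 ii).

Let $U$ minimize $J(\cdot,m)+\frac12e^{2L}\|K(\cdot-U_0)\|^2$. Then $J(U,m)\le J(U_0,m)$, and $(U,m)$ is $Ce^{-L/2}$-admissible by (8). Let $\sigma$ and $q$ be its signal and adjoint state, and put $W=U-q_m$. By (5), the gradient of $J(\cdot,m)$ at $U$ is $\nu W$. Hence

$$W=K^*\mu,\qquad\|\mu\|\le Ce^L,\qquad\|W\|+\|q\|_{\mathcal Y}\le C.$$

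*Step 2: Time regularity.* The convolution formula for $K^*\mu$ defines a function for all $t\in\mathbb R$, with Fourier transform $\bar g\hat\mu$. For $t<t_0$ it is the restriction to $\Omega_2$ of a solution $p$ of $-p_t+Ap=0$. Such solutions satisfy the observability inequality $\|p(0)\|_{L^2(\Omega)}\le C\|p\|_{L^2(\Omega_2\times(0,t_0))}$, cf. [12], and decay exponentially as $t\to-\infty$. Thus every element $R$ of the range of $K^*$, so extended, satisfies

$$\|R\|_{L^2(\Omega_2\times\mathbb R)}\le C\|R\|_{\mathcal U}.\tag{9}$$

For $1\le l\le L$ let $R=(I+e^{2l}K^*K)^{-1}W$. Then

$$\|R\|^2+e^{2l}\|KR\|^2=\langle W,R\rangle\le C,\qquad W-R=K^*(e^{2l}KR).$$

For a small fixed $c$, the pair $(U-cR,m)$ has cost at most $V-\frac{c\nu}2\|R\|^2$. It is $Ce^{-l/2}$-admissible by (8). Therefore (7) gives $\|R\|\le Cl^{-a/2}$.

By (6), the part of $W-R$ with frequencies $|\xi|\ge8l^2$ has norm at most $Ce^{-l}$. In view of (9), the corresponding part of $W$ has norm at most $Cl^{-a/2}$. For $l\ge L$ it has norm at most $Ce^{-l}$, directly from (6) and the bound on $\mu$.

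Let $\mathcal H$ be the dual of $H^1(\Omega_2)$. Again by (6),

$$\|\hat W(\xi)\|_{\mathcal H}\le C\|\hat W(\xi)\|_{L^1(\Omega_2)}\le C(1+|\xi|)^{-1/4}\|\hat W(\xi)\|_{L^2(\Omega_2)}.$$

Summation over the frequency bands with $l=1,2,4,\dots$ yields

$$\sup_t\|W(t)\|_{\mathcal H}\le CL^{(1-a)/2},\qquad\|W_t\|_{L^2(\mathbb R;\mathcal H)}\le CL^{(3-a)/2}.\tag{10}$$

*Step 3: A small signal that selects the mode.* Consider the numbers $\alpha=e^{-L/8}L^{-7k}\ge e^{-L/4}$ with $k\in\mathbb N_0$. The sets $F=\{\alpha L^{-6}<|\sigma|\le2\alpha\}$ are pairwise disjoint, so we can fix $\alpha$ with $|F|\le C(\log L)/L$. Let $Z=\{|\sigma|\le\alpha L^{-6}\}$.

Divide $[0,T]$ into equal intervals $I$ of length $h\asymp L^{-2+2\eta}$. Choose $m^*$ with values $\pm1$ and at most one jump inside each $I$, such that $\int_{I\cap Z}(m^*-m)\,dt=0$. Then $M(t)=\int_0^t\chi_Z(m^*-m)$ satisfies $|M|\le2h$ and $M(0)=M(T)=0$.

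Fix a smooth odd $\varsigma$ with $\min\{s,1\}\le\varsigma(s)\le1$ for $s\ge0$. Let $\tau_k$ be the jumps of $m^*$, and define

$$\phi_0(t)=\pm\prod_k\varsigma\big((t-\tau_k)/h\big)$$

with the sign chosen so that $m^*\phi_0\ge0$. At most five jumps lie at distance less than $h$ from any point. Hence $\|\phi_0^{(j)}\|_\infty\le C_jh^{-j}$, and $m^*\phi_0\ge L^{-5}$ at distance at least $h/L$ from the jumps. The excluded set has measure at most $C/L$.

Let $\omega=L^{2-\eta}$. Convolve $\phi_0$ with $\omega\varrho(\omega\,\cdot)$, where $\hat\varrho\in C_c^\infty(-1,1)$ is real, even and equal to 1 near zero. By Taylor's formula, the result $\phi_1$ satisfies $\|\phi_1-\phi_0\|_\infty\le C_j(h\omega)^{-j}\le L^{-6}$ for a fixed large $j$. Bernstein's inequality $\|\phi_1^{(j)}\|_\infty\le\omega^j\|\phi_1\|_\infty$ gives $[\phi_1]\le2e^{2\sqrt{10\omega}}$.

Fix a Gevrey cutoff $0\le\vartheta\le1$, supported in $(t_0/2,T+1)$ and equal to 1 on $[t_0,T]$. Since $\sqrt\omega=o(L)$, Lemma 1 iii) provides $X$ with

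$$\mathcal KX=\alpha\vartheta\phi_1,\qquad\|X\|\le e^{-L/10}.$$

Let $m'$ be the mode that the switching rule assigns to $\sigma+\mathcal KX$. Outside $Z\cup F$ we have $m'=\operatorname{sign}\sigma=m$. On $Z\cap[t_0,T]$ we have $m'=m^*$ wherever $m^*\phi_0\ge L^{-5}$. Assumption 1 gives $Z\cap(0,t_0)\subset(0,C/L)$. Consequently

$$m'-m=\dot M+D,\qquad|D|\le2,\qquad|\{D\ne0\}|\le C(\log L)/L.$$

Put $\theta=L^{-(1+a)/2+2\eta}$. Integrating the term with $\dot M$ by parts and using (10), we obtain

$$\Big|\int_0^T(m'-m)(\Psi,p)\,dt\Big|\le C\theta\|p\|_{\mathcal Y}\qquad\text{for }\Psi\in\{W,q^e,q^o\},\ p\in\mathcal Y.\tag{11}$$

*Step 4: A correction that the sensor cannot see.* Choose $\zeta\in C_c^\infty(\Omega_2)$, equal to 1 at distance at least $\sqrt h$ from the endpoints, with $|\zeta^{(j)}|\le Ch^{-j/2}$ for $j\le2$. Set

$$w=M\zeta q^o,\qquad U'=U+X+w_t-w_{xx}.$$

The response to the source $w_t-w_{xx}$ is $w$, which vanishes outside $\Omega_2$. Thus $\mathcal K(w_t-w_{xx})=0$, and $(U',m')$ is admissible. Moreover $U'-q_{m'}=W+r$, where

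$$
\begin{aligned}
r&=X+w_t-w_{xx}-(m'-m)q^o\\
&=X-Dq^o-\dot M(1-\zeta)q^o+M(\partial_t-\partial_x^2)(\zeta q^o).
\end{aligned}
$$

Since $q^o$ is bounded, the second line gives $\|r\|^2\le C((\log L)/L+\sqrt h)\le C\theta$. Since $W=K^*\mu$ is orthogonal to $w_t-w_{xx}$, the first line and (11) give $|\langle W,r\rangle|\le C\theta$. Estimate (11) also bounds $\|q_{m'}\|^2-\|q_m\|^2=2\int(m'-m)(q^e,q^o)\,dt$ in modulus by $C\theta$.

Finally, let $p\in\mathcal Y$ solve $-p_t-p_{xx}=y'-y$, $p(T)=0$. Then

$$\|y'-y\|^2=\langle r,p_{m'}\rangle+\int_0^T(m'-m)\big((W+q^e,p^o)+(q^o,p^e)\big)dt,$$

so $\|y'-y\|\le C(\|r\|+\theta)$. Now (5) yields $V\le J(U',m')\le J(U_0,m)+C\theta$. ∎

**Theorem 1.** *Let Assumption 1 hold and $a\in(0,1)$. For all parameters of (2),*

$$V-\tilde V\le C_a(\log\Gamma)^{-a}+C\sqrt\varepsilon.$$

*Moreover, $\tilde V\to V$ whenever $N\to\infty$, $\Gamma\to\infty$ and $\beta\to0$.*

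*Proof.* The estimate follows from Lemma 2 i) and Lemma 3.

Now let $(U,m)$ be admissible with cost below $V+1$. Choose $X$ with $\mathcal KX=\vartheta$, the cutoff from Step 3. By Sard's theorem there are arbitrarily small regular values $\rho>0$ of $\sigma|_{[t_0,T]}$ with $\rho\ne\sigma(T)$. For small such $\rho$, the signal $\sigma-\rho\vartheta$ of $U-\rho X$ has finitely many zeros in $(0,T]$ and none at $T$. Its mode tends pointwise to $m$ as $\rho\downarrow0$, so its cost tends to $J(U,m)$. For fixed $\rho$, Lemma 2 ii) applies with $\kappa=0$ once $N$ is large and $\varepsilon$ is small. Hence $\limsup\tilde V\le V$. ∎

## 5. Lower bounds

### 5.1. An instance without switches

We first show that the exponent in Theorem 1 cannot exceed 1. Let $T=\nu=1$ and $\delta=0$. Choose nonzero functions $y_0\in C_c^\infty(1,3/2)$ with $y_0\le0$ and $\varphi\in C_c^\infty(\Omega_2)$. Set

$$q=(1-t)\varphi,\qquad y_{dis}=e^{-tA}y_0-q_t-q_{xx}.$$

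**Theorem 2.** *These data satisfy Assumption 1. If $\|\varphi\|$ is sufficiently small, the unique solution of (1) is $u=0$, $d\equiv1$. In that case there are $c,\Gamma_0>0$ such that, for every $N$, every $\Gamma\ge\Gamma_0$ and $\beta\le c/\log\Gamma$,*

$$V-\tilde V\asymp(\log\Gamma)^{-1},$$

*and every global minimizer of (2) generates a control with $\|U\|\asymp(\log\Gamma)^{-1/2}$.*

*Proof.* Put $L=\log\Gamma$. The heat kernel bounds give

$$ce^{-1/(10t)}\le-\sigma_0(t)\le Ce^{-c/t}\qquad(0<t\le2).$$

For the lower bound it suffices to use the part $(0.9,1)$ of the sensor. Thus Assumption 1 holds. By Lemma 1 i), we can take $\varphi$ so small that $\|U\|\le2\|q\|$ implies $\sigma\le\sigma_0/2<0$ on $(0,2]$.

The pair $(0,-1)$ has adjoint state $q$, and $q_m=\chi_{\{m=1\}}q$. By (5),

$$J(U,m)-J(0,-1)=\tfrac12\|y-e^{-tA}y_0\|^2+\tfrac12\|U\|^2-\langle q_m,U\rangle.\tag{12}$$

Suppose that this is nonpositive. Then $\|U\|\le2\|q_m\|$, and hence $\sigma\le\sigma_0/2$. For an admissible pair this forces $m\equiv-1$ and $U=0$, which identifies the solution. For a $\Gamma^{-1/4}$-admissible pair it forces $m=-1$ after time $C/L$, so that

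$$\|U\|\le CL^{-1/2},\qquad V-J(U,m)\le CL^{-1/2}\|U\|.\tag{13}$$

Next take $m=1$ on $(0,\lambda)$, $m=-1$ afterwards, and $U=c_2q_m$, where $\lambda=c_1/L$ and $c_1,c_2$ are small constants. Then (12) gives $J(U,m)\le V-c/L$. We have $m\sigma\ge0$ after $\lambda$, and $|\sigma|\le Ce^{-c/\lambda}\le\Gamma^{-1}$ before. Lemma 2 ii) yields $\tilde V\le V-c/L$.

Applying Lemma 2 i) and (13) to minimizing sequences gives $V-\tilde V\le C/L$. For a minimizer, the same argument gives $c/L\le CL^{-1/2}\|U\|\le C/L$. ∎

**Remark 1.** Algorithm 1 of [6] multiplies the penalty parameters by fixed factors, so $\log\Gamma=O(k)$ after $k$ updates on a fixed grid. In the parameter range of Theorem 2, the control error of global minimizers is therefore at least of order $k^{-1/2}$. The linear convergence observed in [6] does not extend to all sensors and data.

### 5.2. An instance with a Zeno point

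We now start off the threshold. At an accumulation point of switches, all derivatives of the signal vanish. We build a cost that rewards violating these infinitely many conditions, but by slightly less than it costs to give up the switches.

Let $T=2$, $\nu=1$ and $\delta=0$. Define $\phi(1)=0$ and

$$\phi(t)=e^{-(1-t)^{-2}}\sin\frac1{1-t}\quad(t<1),\qquad\phi(t)=-e^{-(t-1)^{-2}}\quad(t>1).$$

Multiply $\phi$ by a Gevrey cutoff equal to 1 on $[0,2]$. Cauchy's estimate on discs of radius $|1-t|/10$ shows that the product is a Gevrey function. Let $w_0$ and $X_0$ be given by Lemma 1 iii), and choose $\varphi\in C_c^\infty(3,4)$ with $\|\varphi''\|=1$. The initial state $y_0=w_0+\varphi$ and the control $X_0-\varphi''$ produce the signal $\phi$.

We obtain $\bar U$ by cutting this control off smoothly near $t=2$, so that $\bar U(2)=0$. We do so on an interval so short that the signal $\bar\sigma$ remains negative on $(1,2]$, and hence slightly beyond. The zeros of $\bar\sigma$ in $[0,2]$ are $t=1$ and the simple zeros

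$$t_k=1-\frac1{k\pi},\qquad k\ge1.$$

Let $\bar m,\bar u,\bar y$ be the corresponding mode, control and state. For any pair $(U,m)$ we write

$$X=U-\bar U,\qquad E=\|y-\bar y\|^2+\|X\|^2.$$

To define the target, let $w_X$ solve the heat equation with zero initial and boundary values and source $X(|x|,t)$. Put

$$Y_X(x)=\frac12\int_{x-1}^{x+1}w_X(x',1)\,dx',\qquad\Lambda(X)=\int_{-1}^1(1-x^2)^{5/2}\,Y_X(x)\,dx.$$

Let $H=(1-x^2)_+^{5/2}*\chi_{(-1,1)}$. Then $\Lambda(X)=\langle P,X\rangle$, where $P(t)=(e^{-(1-t)A}H)|_{\Omega_2}\ge0$ for $t<1$, and $P(t)=0$ for $t>1$.

The function $H$ is supported in $[-2,2]$ and satisfies $H(2-s)\asymp s^{7/2}$ for $0\le s\le2$. The heat kernel bounds give $P(2+s,1-\tau)\le C\tau^{7/4}e^{-s^2/(4\tau)}$, with a matching lower bound for $s\le\sqrt\tau$. Therefore

$$\|\chi_{(1-\lambda,1)}P\|^2\asymp\lambda^5\qquad(0<\lambda\le1).\tag{14}$$

Furthermore $H\in D(A^{3/2})$ and $H=AH=0$ on $\Omega_2$, so $P\in H^2(0,2;L^2(\Omega_2))\cap H^1(0,2;H^2(\Omega_2))$. For $b>0$, a spatial extension operator thus extends $\bar U-bP$ to an even function

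$$q\in H^2(0,2;L^2(\Omega))\cap H^1(0,2;H^2\cap H_0^1(\Omega)),\qquad q(2)=0.$$

We set $y_{dis}=\bar y-q_t-q_{xx}\in H^1(0,2;L^2(\Omega))$. Identity (5) becomes

$$J(U,m)-J(\bar U,\bar m)=\tfrac12E+b\Lambda(X).\tag{15}$$

The constants in the next two lemmas do not depend on $b$.

**Lemma 4.** *There is $c_1\in(0,1]$ with the following property. If $n\in\mathbb N$ and $E\le c_1n^{-5}$, then $m$ changes sign at least $n$ times in $[1-1/n,1]$. If the pair is also $\kappa$-admissible, this interval contains $n$ points with $|\sigma|\le\kappa$ and mutual distances at least $n^{-2}/200$.*

*Proof.* For $n\le k<7n$, the intervals $\mathcal I_k=(t_k,t_{k+1})$ lie in $[1-1/n,1]$ and have length at least $n^{-2}/200$. Call $\mathcal I_k$ bad if $m=-\bar m$ almost everywhere on it.

Let $\psi$ be the odd extension of $-\varphi''$. For $t\le1$,

$$\int_\Omega(u-\bar u)\psi\,dx=m-\bar m+m\,(X,\psi).$$

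Test the equation for $y-\bar y$ with $\psi$ times the tent function of height 1 on a bad interval. This gives $|\mathcal I_k|\le C|\mathcal I_k|^{-1/2}E_k^{1/2}$, where $E_k$ is the contribution of $\mathcal I_k$ to $E$. Hence $E_k\ge cn^{-6}$, and at most $n$ intervals are bad if $c_1$ is small.

Group the intervals into $2n$ consecutive triples. At least $n$ triples contain no bad interval. On the first two intervals of such a triple, $m$ takes both values on sets of positive measure. For a $\kappa$-admissible pair there are then points with $\sigma\ge-\kappa$ and with $\sigma\le\kappa$, and by continuity a point with $|\sigma|\le\kappa$. The third intervals separate these points. ∎

**Lemma 5.** *For $1\le L\le\infty$, every $e^{-L}$-admissible pair satisfies*

$$|\Lambda(X)|\le C\big(E+\sqrt E\,L^{-5/2}+L^{-6}\big).$$

*Proof.* We may assume $E>0$. Fix a large integer $n_0\ge801$, and let $n$ be the largest integer with $E\le c_1n^{-5}$ and $801n\le L$. If there is no such $n\ge n_0$, then $\sqrt E+L^{-5/2}\ge c$, and the bound $|\Lambda(X)|\le C\sqrt E$ suffices. Otherwise $E\le1$ and $\lambda:=1/n\le C(E^{1/5}+L^{-1})$. It is then enough to prove

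$$|\Lambda(X)|\le C\big(\lambda^{5/2}\|X\|+e^{-cn}\big).\tag{16}$$

*Step 1: Holomorphic extension.* Extend the source $X(|x|,t)$ by odd reflections at $\pm6$ to a function $\tilde X$ that is periodic in $x$. Put $\Xi(x,t)=\frac12(\tilde X(x+1,t)-\tilde X(x-1,t))$, which vanishes for $|x|<1$. Then

$$Y_X'(z)=\int_0^1\int_{|x|\ge1}G(z-x,\tau)\,\Xi(x,1-\tau)\,dx\,d\tau.\tag{17}$$

This extends $Y_X$ holomorphically to

$$\mathcal D=\{z\in\mathbb C:\operatorname{Re}z>-1/4,\ |\operatorname{Im}z|<\min\{1/4,\,1-\operatorname{Re}z\}\}.$$

Indeed, for $z\in\mathcal D$ and $s\ge0$,

$$\operatorname{Re}(1+s-z)^2\ge s^2+\operatorname{Re}(1-z)^2>s^2,\qquad\operatorname{Re}(1+s+z)^2\ge s^2+\tfrac12.\tag{18}$$

For $|z|<1/4$, both real parts are at least $s^2+\frac12$.

Let $f=\mathcal KX=\sigma-\bar\sigma$. The moving average of $w_X$ is even, solves the heat equation for $|x|<1$, and equals $f$ at $x=0$. Consequently

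$$Y_X(z)=\sum_{i\ge0}f^{(i)}(1)\frac{z^{2i}}{(2i)!}\qquad(|z|<1/4).\tag{19}$$

*Step 2: Smallness near the origin.* At the points from Lemma 4 we have $|f|\le e^{-L}+e^{-n^2}\le2e^{-801n}$. Let $\Pi$ be the polynomial of degree less than $j=\lfloor c_0n\rfloor$ that interpolates $f$ at $j$ of them, where $c_0$ is a small constant. On the circle $|t-1|=\lambda$, Lagrange's formula gives

$$|\Pi|\le2e^{-801n}\sum_{i=1}^j\frac{(400n)^{j-1}}{(i-1)!\,(j-i)!}=2e^{-801n}\frac{(800n)^{j-1}}{(j-1)!}\le2e^{-n}.$$

Thus $|\Pi^{(i)}(1)|\le2e^{-n}n^{2i}$ for $i<j$. By Rolle's theorem, $(f-\Pi)^{(i)}$ has $j-i$ zeros in $[1-\lambda,1]$. For $c_0$ small, Lemma 1 ii) therefore gives

$$|(f-\Pi)^{(i)}(1)|\le\frac{\lambda^{j-i}}{(j-i)!}\,C^{j+1}(j!)^2\le C(Cj/n)^jn^{2i}\le Ce^{-j}n^{2i}.$$

In (19) we use these bounds for $i<j$, and Lemma 1 ii) for $i\ge j$. This shows $|Y_X|\le Ce^{-cn}$ on $|z|\le2\rho$, for a fixed small $\rho\in(0,1/8)$.

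*Step 3: Propagation to the corner.* Write $X=X_1+X_2$, where $X_2$ is the part after time $1-\lambda$. By (14), $|\Lambda(X_2)|\le C\lambda^{5/2}\|X\|$. By (17) and Lemma 1 i), $|Y_{X_2}|\le Ce^{-cn}$ on $|z|\le2\rho$. Hence $Y=Y_{X_1}$ satisfies

$$|Y|+|Y''|\le Ce^{-cn}\quad\text{on }|z|\le\rho.$$

For $X_1$, only $\tau\ge\lambda$ contributes to (17). By (18),

$$|\partial_zG(z-1-s,\tau)|\le C\tau^{-3/2}(s+|1-z|)e^{-s^2/(4\tau)}.$$

The squared integral of this bound over $s>0$, $\lambda<\tau<1$ is at most $C(\lambda^{-1/2}+|1-z|^2\lambda^{-3/2})$. Sources with $x\le-1$ or $x\ge2$ contribute at most $C\|X\|$ to $Y''$, by Gaussian decay. It follows that

$$\Phi(z)=\frac{Y''(z)}{1+(1-z)\lambda^{-1/2}}$$

is bounded by $C\lambda^{-1/4}\|X\|$ on $\mathcal D$. With $B=C(\lambda^{-1/4}\|X\|+e^{-cn/2})$, we thus have $|\Phi|\le B$ on $\mathcal D$ and $|\Phi|\le Be^{-cn/2}$ on $|z|\le\rho$.

The two-constants theorem, cf. [14], gives $|\Phi|\le Be^{-cn\omega/2}$, where $\omega$ is the harmonic measure of the circle $|z|=\rho$ in $\mathcal D\setminus\{|z|\le\rho\}$. The map $z\mapsto(1-z)^2$ straightens the right angle of $\mathcal D$ at 1, so Hopf's lemma yields $\omega(x)\ge c(1-x)^2$ on $[\rho,1)$. Hence

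$$|Y''(x)|\le B\big(1+(1-x)\lambda^{-1/2}\big)e^{-c(1-x)^2/\lambda}\qquad(0\le x<1).$$

Since $Y$ is even, Taylor's formula now gives

$$|\Lambda(X_1)|\le C|Y(0)|+C\int_0^1(1-x)^{9/2}|Y''(x)|\,dx\le Ce^{-cn}+CB\lambda^{11/4}.$$

This proves (16). ∎

**Theorem 3.** *Fix a sufficiently small $b>0$. The data above satisfy $Sy_0>\delta$ and have the following properties.*

i) *The unique solution of (1) is $(\bar u,\bar y)$.*

ii) *There are $c,C,\Gamma_0>0$ such that the following holds for $\Gamma\ge\Gamma_0$ and $\beta\le c(\log\Gamma)^{-5}$. For every $N$, the control $u$ generated by any global minimizer of (2) satisfies*

$$\|u-\bar u\|\ge c(\log\Gamma)^{-5/2}.$$

*If $N\ge C(\log\Gamma)^2$, then $V-\tilde V\asymp(\log\Gamma)^{-5}$.*

iii) *Let $\lambda_0\in\mathbb R$, and let $\mu$ be a distribution with compact support in $(0,T)$. If*

$$\lambda_0\,D_UJ(\bar U,\bar m)X+\mu(\mathcal KX)=0\qquad\text{for all }X\in\mathcal U,\tag{20}$$

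*then $\lambda_0=0$ and $\mu=0$.*

*Proof.* For small $b$, (15) and Lemma 5 show that every $e^{-L}$-admissible pair satisfies

$$J(U,m)-J(\bar U,\bar m)\ge\tfrac14E-C\big(\sqrt E\,L^{-5/2}+L^{-6}\big).\tag{21}$$

The choice $L=\infty$ proves i).

For ii), put $L=\log\Gamma$ and first let $N\ge C_2L^2$. With small constants $c_2,c_3$, take

$$\lambda=c_2/L,\qquad X=-c_3\chi_{(1-\lambda,1)}P.$$

The cells in which $\bar m$ has more than one jump lie in $[1-CN^{-1/2},1+C/N]$. On each of them, replace $\bar m$ by a mode with at most one jump and the same integral. Call the result $m$. The primitive of $m-\bar m$ is bounded by $C/N$ and supported in these cells, so its $L^2$ norm is at most $CN^{-5/4}$. Since $\bar U$ is smooth, integration by parts in time gives $E\le C(\|X\|^2+N^{-5/2})$. By (14) and (15),

$$J(\bar U+X,m)\le V-cL^{-5}$$

if $c_3$ is small and then $C_2$ is large.

Up to time $1+C/N$, Lemma 1 i) gives $|\mathcal KX|\le Ce^{-1/(10\lambda)}\le\Gamma^{-1}$. On the modified cells, $|\bar\sigma|\le e^{-cN}\le\Gamma^{-1}$. Afterwards $m=-1$, $\bar\sigma<0$ and $\mathcal KX\le0$. Lemma 2 ii) with $\kappa=2/\Gamma$ therefore gives $\tilde V\le V-cL^{-5}$.

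Conversely, Lemma 2 i) and (21), with $L/4$ in place of $L$, give $\tilde V\ge V-CL^{-5}$. For the pair $(U,m^\sharp)$ obtained from a minimizer, they also give

$$cL^{-5}\le C\big(\sqrt E\,L^{-5/2}+L^{-6}\big).$$

Hence $\sqrt E\ge cL^{-5/2}$. By the bound on $y^\sharp-y$, the same holds for the generated pair.

Now let $N\le C_2L^2$. Any generated mode has at most $C(N/n+1)$ jumps in $[1-1/n,1]$. This is less than $n$ for $n=\lceil C_3L\rceil$ with $C_3$ large, so Lemma 4 again gives $E\ge cL^{-5}$. In both cases the bound on the control follows from $\sqrt E\le C\|u-\bar u\|$.

For iii), let $\psi$ be a Gevrey function with compact support in $(0,T)$, and construct $X$ with $\mathcal KX=\psi$ as in Lemma 1 iii). The series used there is entire in $x$, so (19) holds on all of $[-1,1]$. By (15) and (20),

$$\mu(\psi)=-\lambda_0b\sum_{i\ge0}a_i\psi^{(i)}(1),\qquad a_i=\frac1{(2i)!}\int_{-1}^1(1-x^2)^{5/2}x^{2i}dx>0.\tag{22}$$

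Gevrey test functions are dense among the test functions of every open set. Hence $\mu$ is supported in $\{1\}$ and is a finite combination of derivatives of the Dirac measure. Taking $\psi=(t-1)^i$ near 1, with $i$ larger than the order of $\mu$, gives $\lambda_0=0$. Then (22) gives $\mu=0$. ∎

**Remark 2.** Condition (20) is the weak form of

$$-p_t-p_{xx}=\lambda_0(\bar y-y_{dis})+\mu\,\chi_{(-1,1)},\qquad p(T)=0,\qquad\lambda_0\nu\bar u+p=0\ \text{ on }\Omega_{d(t)}.$$

This is the system suggested by a formal limit in the optimality conditions [6, (71)]. The usual jumps of the adjoint state at switching times correspond to Dirac masses in $\mu$. The contact set of $\bar y$ is compact in $(0,T)$, so Theorem 3 iii) excludes every distribution supported there. Formula (22) identifies what takes its place: a functional of infinite order at the Zeno point.

## 6. Conclusion

For the heat equation with symmetric control regions and a remote sensor, the penalty approach converges under Assumption 1, and its worst-case rate is logarithmic with exponent 1. A single Zeno point suffices for a logarithmic rate when the initial state is off the threshold. It also rules out a general hybrid maximum principle with distribution-valued multipliers.

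We have not decided whether Theorem 1 holds at $a=1$. For $Sy_0\ne\delta$, our results place the worst-case exponent between 1 and 5. The upper bound uses the symmetry through (4), and other geometries remain open. So does the rate for solutions with finitely many contacts, all of them transversal.
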